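# A Short Proof of the Convergence of Bazán's Fixed-Point Iteration for the Generalized Discrepancy Principle

Claude

*Autonomous unpublished manuscript*

**Abstract** When the matrix and the right hand side of a discrete ill-posed problem are both inexact, the Tikhonov parameter can be selected by the generalized discrepancy principle (GDP). Bazán showed that a fixed-point iteration, GDP-FP, converges monotonically to this parameter from any positive starting value, and he bounded the parameter for small noise levels. We give a short proof of his theorem. It holds under the usual rank conditions whenever the discrepancy equation has exactly one positive solution. The proof rests on one identity, which expresses the iteration function through a sum of weights and a weighted mean of squared generalized singular values. Monotonicity can then be checked term by term. No derivative is taken, and the only result quoted is the existence of the generalized singular value decomposition.

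**Keywords** Tikhonov regularization · Generalized discrepancy principle · Fixed-point iteration · Monotone convergence · Weighted means

## 1 Introduction

Let $Af=g$ be an ill-conditioned linear system with $A\in\mathbb R^{m\times n}$, $m\ge n$. Suppose that it is known only through data $\widetilde A$, $\widetilde g$ and error bounds

$$\|\widetilde A-A\|\le\delta_A,\qquad \|\widetilde g-g\|\le\delta_g,$$

where $\|\cdot\|$ is the 2-norm. Tikhonov's method approximates $f$ by

$$f_\lambda=\operatorname*{argmin}_{f\in\mathbb R^n}\big\{\|\widetilde Af-\widetilde g\|^2+\lambda^2\|Lf\|^2\big\},\qquad\lambda>0. \tag{1}$$

Write $\rho(\lambda)=\|\widetilde Af_\lambda-\widetilde g\|$ and $\eta(\lambda)=\|Lf_\lambda\|$. The generalized discrepancy principle [10, 11] selects $\lambda$ from the equation

$$\rho(\lambda)=\delta_g+\delta_A\eta(\lambda). \tag{2}$$

We work under two assumptions.

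**A1:** $L\in\mathbb R^{p\times n}$ has rank $p$, and $\mathcal N(\widetilde A)\cap\mathcal N(L)=\{0\}$.

**A2:** $\delta_0-\delta_A\|Lf_{\rm LS}\|<\delta_g<\delta_\infty$.

Here $\delta_0$ and $\delta_\infty$ are the distances from $\widetilde g$ to $\mathcal R(\widetilde A)$ and to $\widetilde A\,\mathcal N(L)$, respectively, and $f_{\rm LS}$ is the least squares solution of $\widetilde Af=\widetilde g$ with smallest $\|Lf\|$. We shall see that A2 holds precisely when (2) has exactly one positive solution, denoted by $\lambda_{\rm GDP}$.

Lu et al. [10] compute this solution by globally convergent methods of Newton type, applied to transformed versions of (2). Bazán [2] introduced the derivative-free iteration GDP-FP,

$$\lambda_{j+1}=\zeta(\lambda_j),\qquad \zeta(\lambda)=\frac{\lambda}{\sqrt{\vartheta(\lambda)}},\qquad \vartheta(\lambda)=\frac{\rho(\lambda)}{\delta_g+\delta_A\eta(\lambda)}. \tag{3}$$

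His main result [2, Theorem 3.2] states that $\zeta$ is increasing, that the iterates converge to $\lambda_{\rm GDP}$ from every $\lambda_0>0$, and that $\lambda_{\rm GDP}$ obeys an explicit bound when the noise is small. The difficult point is the monotonicity of $\zeta$, which is a quotient of two increasing functions.

The only earlier proof known to us is the one in [2]. It starts from the theorem that $\eta$ is a convex function of $\rho$, quoted from [8, Theorem 4.6.1]. A computation of $d^2\eta/d\rho^2$ turns convexity into a differential inequality for $\rho/\eta$, and a second computation transfers that inequality to $\zeta^2$. The position of the graph of $\zeta$ relative to the diagonal is then deduced from an estimate of $\zeta'(\lambda_{\rm GDP})$. The bound requires a further lemma, quoted from [1].

We replace this chain by the identity

$$\zeta^2=\frac{\delta_g}{\sqrt W}+\delta_A\sqrt Q, \tag{4}$$

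in which $W$ is a sum of decreasing weights and $Q$ is the mean of the squared generalized singular values with those weights. The first summand visibly increases. The second increases because a larger $\lambda$ shifts relative weight toward the larger values. The bound follows because a mean cannot exceed the largest value averaged.

The theorem and the algorithm are Bazán's, and our contribution is the proof. Its tools are classical. The comparison of weighted means is the single sign change argument familiar from Chebyshev's sum inequality [9] and from monotone likelihood ratios. The passage from a monotone map to monotone iterates is standard and is used for parameter choice in [1, 2, 4]. The quotient $\sqrt Q=\lambda^2\eta/\rho$ also links (1) to its analogue with unsquared norms, a correspondence studied in a general setting by Bungert and Burger [5].

Two details of the statement in [2] have to be corrected, whatever proof is used.

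- The solvability condition [2, (22)] has $\|\widetilde g\|$ in place of $\delta_\infty$. The two numbers agree for invertible $L$, but in general that condition does not ensure that $\lambda_{\rm GDP}$ exists. Assumption A2 covers every case in which $\lambda_{\rm GDP}$ is well defined.
- The number $\gamma_1$ in the bound must be the *largest* generalized singular value, although [2, Sect. 2] lists these values in nondecreasing order.

Section 2 recalls the formulas for $\rho$ and $\eta$, and Sect. 3 proves the theorem. These two sections are the whole proof. Section 4 applies the theorem to projected problems in standard form, Sect. 5 justifies the corrections by examples, and Sect. 6 concludes.

## 2 Preliminaries

Under A1 the pair $(\widetilde A,L)$ has a generalized singular value decomposition (GSVD) [8],

$$\widetilde A=U\begin{bmatrix}\Sigma&0\\0&I_{n-p}\end{bmatrix}X^{-1},\qquad L=V\,[\,M\;\;0\,]\,X^{-1}.$$

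The matrix $U=[u_1,\dots,u_n]$ has orthonormal columns, $V$ is orthogonal, $X$ is invertible, $\Sigma=\operatorname{diag}(\sigma_i)$ with $\sigma_i\ge0$, and $M=\operatorname{diag}(\mu_i)$ with $\mu_i>0$. We order the generalized singular values $\gamma_i=\sigma_i/\mu_i$ so that $\gamma_1\ge\dots\ge\gamma_p$, and put $\beta_i=u_i^T\widetilde g$. The remaining part of $\widetilde g$ is treated as one more component, by setting

$$\gamma_0=0,\qquad \beta_0=\|\widetilde g-UU^T\widetilde g\|.$$

Unless other limits are shown, sums are over $0\le i\le p$.

In the variables $y=\operatorname{diag}(M,I_{n-p})X^{-1}f$ we have

$$\|\widetilde Af-\widetilde g\|^2=\beta_0^2+\sum_{i=1}^p(\gamma_iy_i-\beta_i)^2+\sum_{i=p+1}^n(y_i-\beta_i)^2,\qquad \|Lf\|^2=\sum_{i=1}^py_i^2. \tag{5}$$

So (1) is solved by $y_i=\gamma_i\beta_i/(\gamma_i^2+\lambda^2)$ for $1\le i\le p$ and $y_i=\beta_i$ for $i>p$. This gives the familiar formulas

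$$\rho^2=\lambda^4\sum w_i,\qquad \eta^2=\sum\gamma_i^2w_i,\qquad\text{where}\quad w_i(\lambda)=\frac{\beta_i^2}{(\gamma_i^2+\lambda^2)^2}. \tag{6}$$

From (5) we also read off

$$\delta_0^2=\sum_{\gamma_i=0}\beta_i^2,\qquad \|Lf_{\rm LS}\|^2=\sum_{\gamma_i>0}\frac{\beta_i^2}{\gamma_i^2},\qquad \delta_\infty^2=\sum\beta_i^2. \tag{7}$$

**Lemma 2.1** *Assume A1. Equation (2) has exactly one positive solution if and only if A2 holds. In that case $\vartheta$ is positive, continuous and strictly increasing on $(0,\infty)$.*

*Proof* If $\gamma_i\beta_i=0$ for all $i\le p$, then $\eta\equiv\|Lf_{\rm LS}\|=0$ and $\rho\equiv\delta_0=\delta_\infty$. So A2 fails, and (2) holds for all $\lambda$ or for none.

Otherwise (6) shows that $\rho$ and $\eta$ are positive and continuous, with $\rho$ strictly increasing and $\eta$ strictly decreasing. By (6) and (7), $\rho-\delta_A\eta$ increases strictly from the limit $\delta_0-\delta_A\|Lf_{\rm LS}\|$ at $0$ to the limit $\delta_\infty$ at $\infty$. It therefore takes the value $\delta_g$ if and only if A2 holds, and then only once. Since A2 excludes $\delta_g=\delta_A=0$, the assertions on $\vartheta$ follow. □

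## 3 Convergence of the Fixed-Point Iteration

Assume A1 and A2, and define the total weight and the weighted mean

$$W(\lambda)=\sum w_i(\lambda)>0,\qquad Q(\lambda)=\frac{\sum\gamma_i^2w_i(\lambda)}{\sum w_i(\lambda)}\le\gamma_1^2.$$

By (6), $\lambda^2/\rho=1/\sqrt W$ and $\lambda^2\eta/\rho=\sqrt Q$. Substituting these in $\zeta^2=\lambda^2(\delta_g+\delta_A\eta)/\rho$ proves the identity (4). Clearly $W$ is strictly decreasing, so only $Q$ needs attention.

**Lemma 3.1** *If the $\gamma_i$ with $\beta_i\ne0$, $0\le i\le p$, are all equal, then $Q$ is constant. Otherwise $Q$ is strictly increasing.*

*Proof* The first assertion is clear. For the second, fix $\nu>0$ and put $c=Q(\nu)$. For every $\lambda>0$,

$$(c+\lambda^2)^2\,W(\lambda)\,\big(Q(\lambda)-c\big)=\sum\beta_i^2\,(\gamma_i^2-c)\left(\frac{c+\lambda^2}{\gamma_i^2+\lambda^2}\right)^2. \tag{8}$$

The fraction in parentheses is positive. It increases strictly with $\lambda$ if $\gamma_i^2>c$, and decreases strictly if $\gamma_i^2<c$. Hence every nonzero term of the sum is strictly increasing, and by hypothesis there is such a term. The sum vanishes at $\lambda=\nu$, so it is positive for $\lambda>\nu$. Thus $Q(\lambda)>Q(\nu)$ for $\lambda>\nu$. □

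We can now prove Bazán's theorem.

**Theorem 3.2** *Assume A1 and A2.*

(a) *The equation $\vartheta(\lambda)=1$ has $\lambda_{\rm GDP}$ as its only positive solution.*

(b) *The function $\zeta$ is nondecreasing. It is strictly increasing unless $\delta_g=0$ and $Q$ is constant, in which case it is constant. Its only positive fixed point is $\lambda_{\rm GDP}$, and*

$$\zeta(\lambda)>\lambda\ \text{ for }0<\lambda<\lambda_{\rm GDP},\qquad \zeta(\lambda)<\lambda\ \text{ for }\lambda>\lambda_{\rm GDP}. \tag{9}$$

*If $\delta_g\gamma_1+\delta_A\rho(\gamma_1)\le\gamma_1\rho(\gamma_1)$, then*

$$\lambda_{\rm GDP}\le\gamma_1\sqrt{\frac{\delta_g}{\rho(\gamma_1)}+\frac{\delta_A}{\gamma_1}}. \tag{10}$$

(c) *For every $\lambda_0>0$, the iterates $\lambda_{j+1}=\zeta(\lambda_j)$ converge monotonically to $\lambda_{\rm GDP}$.*

*Proof* The equation $\vartheta=1$ is (2), so Lemma 2.1 gives (a). It also shows that $\zeta(\lambda)/\lambda=\vartheta(\lambda)^{-1/2}$ is strictly decreasing and equals $1$ at $\lambda_{\rm GDP}$. This gives the assertion on fixed points and (9). The monotonicity assertions follow from (4), Lemma 3.1 and the strict decrease of $W$.

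Let $B$ be the right side of (10). The hypothesis of (10) says that $B\le\gamma_1$. Since $Q\le\gamma_1^2$,

$$\zeta(\gamma_1)^2=\frac{\delta_g\gamma_1^2}{\rho(\gamma_1)}+\delta_A\sqrt{Q(\gamma_1)}\le\frac{\delta_g\gamma_1^2}{\rho(\gamma_1)}+\delta_A\gamma_1=B^2.$$

So $\zeta(\gamma_1)\le\gamma_1$, and (9) forces $\lambda_{\rm GDP}\le\gamma_1$. Hence $\lambda_{\rm GDP}=\zeta(\lambda_{\rm GDP})\le\zeta(\gamma_1)\le B$, which completes (b).

For (c), if $\lambda_j\le\lambda_{\rm GDP}$, then (b) gives

$$\lambda_j\le\zeta(\lambda_j)\le\zeta(\lambda_{\rm GDP})=\lambda_{\rm GDP}.$$

If $\lambda_j\ge\lambda_{\rm GDP}$, both inequalities are reversed. The sequence is therefore monotone and stays between $\lambda_0$ and $\lambda_{\rm GDP}$. Its limit is positive and, by continuity, is a fixed point of $\zeta$. So the limit is $\lambda_{\rm GDP}$. □

The constant case in (b) does occur. If $\widetilde A=L=I$ and $\delta_g=0$, then $\zeta\equiv\sqrt{\delta_A}$, and the iteration reaches $\lambda_{\rm GDP}$ in one step.

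The two facts quoted in the original proof now come out as by-products. The slope of the curve $(\rho,\eta)$ is $-\rho/(\lambda^2\eta)=-1/\sqrt Q$, so Lemma 3.1 gives its convexity. The inequality $\rho/\eta\ge\lambda$ for $\lambda\ge\gamma_1$, taken there from [1], follows from $Q\le\gamma_1^2$.

## 4 Application to Projected Problems

For large problems, [2] restricts (1) to the Krylov subspaces $\mathcal K_k=\mathcal K_k(\widetilde A^T\widetilde A,\widetilde A^T\widetilde g)$. Let $\rho^{(k)}$, $\eta^{(k)}$ and $\zeta^{(k)}$ be the functions obtained from the minimizer over $\mathcal K_k$.

The next result corresponds to [2, Theorems 4.2 and 4.3]. There a fixed point is asserted for every $k$, but Example 3 below shows that a threshold is needed. The growth of $\eta^{(k)}$ with $k$ is known [3, 12]. We include a proof by the M-matrix device that Frommer [7] uses for Lanczos approximations.

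**Theorem 4.1** *Let $L=I_n$, assume A2, and suppose that $\dim\mathcal K_n=n$. Then $\zeta^{(1)}\le\dots\le\zeta^{(n)}=\zeta$. There is $k_0\le n$ such that $\zeta^{(k)}$ has a positive fixed point $\lambda^{(k)}$ exactly when $k\ge k_0$. For such $k$ this fixed point is unique, the iterates of $\zeta^{(k)}$ converge to it monotonically from every positive starting value, and*

$$\lambda^{(k_0)}\le\dots\le\lambda^{(n)}=\lambda_{\rm GDP}.$$

*Proof* Let $V_k=[v_1,\dots,v_k]$ be the orthonormal Lanczos basis of $\mathcal K_k$, with $v_1=\widetilde A^T\widetilde g/\|\widetilde A^T\widetilde g\|$. Fix $\lambda>0$. The matrix $T=V_n^T(\widetilde A^T\widetilde A+\lambda^2I)V_n$ is positive definite and tridiagonal [6]. Choose the signs of $v_2,\dots,v_n$ so that its off-diagonal entries are nonpositive.

Then $N=I-T/\|T\|$ and its leading $k\times k$ blocks $N_k$ have nonnegative entries and norm less than $1$. By the normal equations, the minimizer over $\mathcal K_k$ has coordinate vector

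$$\frac{\|\widetilde A^T\widetilde g\|}{\|T\|}\sum_{l=0}^\infty N_k^{\,l}e_1 .$$

Each coordinate is nonnegative and nondecreasing in $k$, so $\eta^{(k+1)}\ge\eta^{(k)}$. The minimum in (1) cannot increase when the subspace grows, so $\rho^{(k+1)}\le\rho^{(k)}$.

The restricted problem is (1) for the pair $(\widetilde AV_k,I_k)$. As $(\widetilde AV_k)^T\widetilde g\ne0$, it falls under the second case in the proof of Lemma 2.1. Thus $\zeta^{(k)}$ is well defined, and $D_k=\rho^{(k)}-\delta_A\eta^{(k)}$ increases strictly and continuously to the limit $\|\widetilde g\|>\delta_g$. The inequalities above give $\zeta^{(k)}\le\zeta^{(k+1)}$ and $D_{k+1}\le D_k$.

The fixed points of $\zeta^{(k)}$ are the solutions of $D_k=\delta_g$. If $\lambda^{(k)}$ is one, then $D_{k+1}(\lambda^{(k)})\le\delta_g$, so $\lambda^{(k+1)}$ exists and is at least $\lambda^{(k)}$. For $k=n$ the solution is $\lambda_{\rm GDP}$. Convergence of the iterates follows from Lemma 2.1 and Theorem 3.2, applied to the restricted problem. □

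## 5 Examples

Three problems of order two show that our changes to the statements in [2] are necessary.

**Example 1: The solvability condition.** Take $\widetilde A=I_2$, $L=[\,1\;\;0\,]$, $\widetilde g=(1,3)^T$, $\delta_g=2$ and any $\delta_A\ge0$. Then $\delta_0=0$ and $0<\delta_g<\|\widetilde g\|$, so [2, (22)] holds. However, $\rho(\lambda)=\lambda^2/(1+\lambda^2)<1$, and (2) has no solution. Here $\delta_\infty=1$, so A2 fails.

**Example 2: The meaning of $\gamma_1$.** Take $\widetilde A=\operatorname{diag}(2,1)$, $L=I_2$, $\widetilde g=(1,1)^T$, $\delta_g=0$ and $\delta_A=1$, so that A1 and A2 hold. If $\gamma_1$ denoted the smallest singular value, the hypothesis of (10) would hold with equality and the bound would read $\lambda_{\rm GDP}\le1$. But $Q$ is a mean of $4$ and $1$ with positive weights, so (4) gives $\lambda_{\rm GDP}^4=Q(\lambda_{\rm GDP})>1$.

**Example 3: The threshold $k_0$.** Keep $\widetilde A$, $L$ and $\widetilde g$ from Example 2, and take $\delta_g=1/2$ and $\delta_A=0$. The hypotheses of Theorem 4.1 hold. The space $\widetilde A\mathcal K_1$ is spanned by $(4,1)^T$ and lies at distance $3/\sqrt{17}>\delta_g$ from $\widetilde g$. Hence $\zeta^{(1)}$ has no positive fixed point.

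## 6 Conclusions

Under the rank conditions A1, and whenever GDP determines a unique parameter, the convergence theorem for GDP-FP follows from the identity (4) and the termwise comparison (8). The same identity gives the bound for small noise levels and identifies exactly when the iteration function is strictly increasing. The convexity theorem, the two differential inequalities, the derivative estimate at the fixed point and the auxiliary lemma used in the original proof are no longer needed.
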